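# Hiding a Margin: The Sample Cost of Unsupervised Halfspace Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Vempala showed that a halfspace can be learned in polynomial time without labels in the following model. The data is an affine image of a product of $d$ copies of a symmetric logconcave density, with a band of mass $\epsilon$ deleted from one factor. They asked whether the sample complexity could be linear in $d$ and $1/\epsilon$. We show that for efficient algorithms it cannot, assuming the polynomial hardness of continuous LWE, which follows from standard worst-case lattice assumptions. For inverse polynomial $\epsilon$, every polynomial-time algorithm needs $d^{1-o(1)}/\epsilon^2$ samples just to find a direction correlated with the normal. This holds even when the density and the band are known and the affine map is a rotation. For rotations the bound is tight, and it is attained by the sample mean and PCA. Without a limit on time, $\tilde O(d/\epsilon)$ samples solve the same instances.

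The reduction carves a single band out of a periodic lattice signal and absorbs the residue into the logconcave density. It never generates the other $d-1$ copies of that density. We prove that a random rotation makes all of them together statistically indistinguishable from Gaussians.

## 1 Introduction

A margin can reveal a halfspace even when no point is labeled. If a band of mass $\epsilon$ has been deleted from a smooth distribution in $\mathbb R^d$, then about $d/\epsilon$ samples hit every other band of comparable mass, and the deleted one stands out. Finding it is a computational problem. Cao and Vempala [CV23] solved it in polynomial time in the following model.

**Definition 1 (Product Distribution with $\epsilon$-Margin).** Let $q$ be a symmetric isotropic logconcave density on $\mathbb R$ that gives mass at least $\epsilon$ to each of $(-\infty,a]$, $[a,b]$ and $[b,\infty)$. Let $\tilde q$ be $q$ conditioned on $\mathbb R\setminus[a,b]$, and let $P=\tilde q\otimes q^{\otimes(d-1)}$. An *affine instance* is the image of $P$ under an invertible affine map. A *rotated instance* $P_V$ is the image of $P$ under an orthogonal matrix $V$. Its margin has normal $u=Ve_1$.

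**Problem.** From $n$ independent samples, find a unit vector $\hat u$ with $\sin\theta(\hat u,u)\le\delta$. For affine instances, the angle is measured in isotropic position. This is the quantity bounded in the proofs of [CV23].

Cao and Vempala give sample bounds of $O(d^6\epsilon^{-318}\delta^{-2})$ for affine instances and $\tilde O(d^2\epsilon^{-6}\delta^{-2})$ for rotated instances. The second bound also covers products of distinct bounded isoperimetric factors. Their experiments indicate that far fewer samples suffice, and their first open question raises the following possibility.

*Can the margin be found efficiently from a number of samples linear in $d$ and $1/\epsilon$?*

### 1.1 Results and techniques

We answer this question negatively, under the standard hardness assumption for continuous learning with errors.

**Definition 2 (CLWE [BRST21]).** In $\mathrm{CLWE}(k,\beta)$ we receive independent pairs $(y,\omega)\in\mathbb R^k\times\mathbb R/\mathbb Z$ with $y\sim N(0,I_k)$, and must distinguish two cases.

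- *Planted:* $\omega=k\langle w,y\rangle+\xi \bmod 1$. Here $w$ is a uniformly random unit vector shared by all pairs, and $\xi\sim N(0,\beta^2)$.
- *Null:* $\omega$ is uniform and independent of $y$.

**Assumption 1.** For every constant $B>0$, no $\mathrm{poly}(k)$-time algorithm solves $\mathrm{CLWE}(k,k^{-B})$ with constant advantage.

If Assumption 1 fails, then quantum polynomial-time algorithms approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors [BRST21]. There is also a classical reduction from LWE [GVV22]. Throughout, an algorithm solves a task if it does so in every sufficiently large dimension.

> **Theorem 1 (Main).** Suppose Assumption 1 holds. Fix rational $c,\eta>0$, and let $\epsilon=d^{-c}$ and
> $$n\le d^{1-\eta}/\epsilon^2 .$$
> For all large $d$ there is an explicit density $q$ that satisfies Definition 1 with the band $[-2\epsilon,2\epsilon]$ and has the following property. Given $q$, $\epsilon$ and $n$ samples from $P_V$, with $V$ Haar distributed, no polynomial-time algorithm can
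>
> (i) distinguish the samples from $N(0,I_d)$ samples with constant advantage, or
>
> (ii) output a unit vector $\hat u$ such that $|\langle\hat u,u\rangle|=\Omega(1)$ with probability $\Omega(1)$.

Rotated instances belong to both models of [CV23], so Theorem 1 limits both of their theorems. The hard density is within a factor $1\pm o(1)$ of the standard Gaussian density $\phi$ at every point. For $\phi$ itself we obtain the same exponent of $\epsilon$.

> **Theorem 2 (Gaussian Data).** Under Assumption 1, conclusions (i) and (ii) hold for $q=\phi$ whenever $n\le d^{-\eta}/\epsilon^2$.

Taking $c$ large shows that no efficient algorithm works with $\mathrm{poly}(d)/\epsilon^{1.99}$ samples, even for a Gaussian with a band deleted. The next theorem shows that Theorem 1 is tight and that the obstacle is computational.

> **Theorem 3 (Upper Bounds).** Each of the following holds with probability at least $0.9$.
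>
> (a) Every rotated instance can be learned in polynomial time from $\tilde O(d/(\epsilon\delta)^2)$ samples. The same holds in the isoperimetric model of [CV23].
>
> (b) Every affine instance with $a=-b$ can be learned in polynomial time from $\mathrm{poly}(d)/(\epsilon\delta)^2$ samples.
>
> (c) Take $C(d/\epsilon)\log(1/\epsilon)$ samples $x^{(j)}$ from a rotated instance with band $[-2\epsilon,2\epsilon]$, where $C$ is a large constant. Then every unit vector $\hat u$ maximizing $\min_j|\langle\hat u,x^{(j)}\rangle|$ satisfies $\sin\theta(\hat u,u)=O(\epsilon)$.

At constant accuracy, the polynomial-time sample complexity of rotated instances is therefore $d^{1\pm o(1)}/\epsilon^2$.

The difficulty in proving Theorem 1 is that the problem becomes easy with slightly more samples. Its low moments point to $u$, while a reduction has to build the instance without knowing $u$. We proceed in three steps.

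1. Use CLWE samples to delete a periodic family of bands, with a fresh random period for each sample.
2. Treat the smooth residue of the unwanted bands as part of $q$, and correct the low moments of $q$ by a radial re-weighting.
3. Fill the remaining dimensions with Gaussians and apply a random rotation.

In the first step, the band at the origin is common to all periods, and the others average out. Fix an even integer $K\ge10$. Constants $C$, and those implicit in $O(\cdot)$, may depend on $K$. Let $S$ have density proportional to $(s(1-s))^{K+1}$ on $[0,1]$, and define the random period
$$T=\frac1k+\frac S{k^2}.\tag{1}$$

**Lemma 1 (Random Comb).** For $0<b<1/(2k)$ there is an even $C^K$ function $h$ such that
$$\mathbb P_T\big(\mathrm{dist}(z,T\mathbb Z)>b\big)=\mathbf 1\{|z|>b\}\,(1-h(z))\quad\text{for all }z\in\mathbb R,$$
and $\|h^{(r)}\|_\infty\le Cbk^{2r+2}$ for $0\le r\le K$.

Ignoring $h$ is harmless up to about $1/\epsilon^2$ samples, and this gives Theorem 2. To gain the factor $d$, we make $1-h$ a factor of $q$. But Definition 1 then requires $d-1$ further copies of $q$, along an orthonormal basis of the unknown hyperplane $u^\perp$. Our main lemma says that Gaussians can replace them.

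**Definition 3 (Nearly Gaussian Density).** A probability density $q=\phi e^{\ell}$ is *$(K,\alpha)$-nearly Gaussian* if $\ell$ is an even $C^K$ function with $\|\ell^{(r)}\|_\infty\le\alpha$ for $0\le r\le K$, and $q$ and $\phi$ have the same moments of every order less than $K$.

**Lemma 2 (A Rotation Hides a Product).** There is $c_K>0$ such that the following holds. Let $q$ be $(K,\alpha)$-nearly Gaussian, and suppose
$$\alpha\le 1/10,\qquad \alpha^{K/2-1}\le m^{-3},\qquad n\alpha^2\le c_Km.$$
Let $x^{(1)},\dots,x^{(n)}\sim q^{\otimes m}$ and a Haar orthogonal matrix $U$ be independent. Then $(Ux^{(1)},\dots,Ux^{(n)})$ is within TV distance $O(m^{-1/2})$ of $n$ independent $N(0,I_m)$ vectors.

Without the rotation, about $1/(m\alpha^2)$ samples can be enough to tell the two laws apart. The rotation raises this to order $m/\alpha^2$, although none of the $m$ factors need be Gaussian.

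### 1.2 Related Work

We know of no earlier reduction-based lower bound for the model of [CV23]. The hyperplane of maximum margin is hard to find in the worst case [KLLSW12], but those instances are not product distributions. For Gaussian $q$, the problem is a case of non-Gaussian component analysis. General lower bounds for that problem are known against statistical query, low-degree and bounded-memory algorithms [DKS17, DH22].

The closest analogue of our gap is due to Diakonikolas, Gao, Kane, Lafferty and Pensia [DGKLP25]. They study noiseless regression with an $\epsilon$ fraction of clean responses, where $d/\epsilon$ samples suffice statistically and known efficient algorithms use $d/\epsilon^2$. They prove a statistical query bound of $\tilde\Omega(\sqrt d/\epsilon^2)$. Theorem 1 concerns a different problem, applies to all polynomial-time algorithms, and has the optimal exponents in both parameters.

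Gaps between statistical and efficient sample complexity were first obtained for specially designed concept classes [DGR97]. For natural problems, tight gaps are usually derived from average-case hypotheses such as planted clique [BR13, BB19]. Vafa and Vaikuntanathan [VV25] obtain nearly tight thresholds from worst-case lattice assumptions for the symmetric perceptron and number partitioning. CLWE has also given hardness results for Gaussian mixtures [BRST21, GVV22] and for halfspaces with noisy labels [DKMR22, DKR23, Tie23]. Unlike ours, those learning problems stay hard for every polynomial sample size.

Several of our ingredients come from earlier work. Rejection sampling on CLWE samples appears in [BRST21]. Mixtures of discrete Gaussians with varying spacings appear in [DK22], and were produced from LWE in [DKMR22]. Lemma 1 is a smooth variant of that idea. Gaussian re-weighting is the algorithmic tool of [TV18, CV23], and here we use it to build the hard instance. Correcting finitely many moments, and the Hermite correlation bound in Lemma 5, follow [DKS17]. Lemma 2 combines the second moment method with Lindeberg's replacement argument. Minimax lower bounds for independent component analysis [AY23] concern estimating the rotation, whereas our reduction needs closeness of the whole sample in TV distance.

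## 2 Warm-up: Gaussian Distribution with $\epsilon$-Margin

We first describe the reduction and prove Theorem 2. We write $\phi_k$ for the density of $N(0,I_k)$. As usual for CLWE, algorithms are described over the reals. The standard facts (F1)–(F7) are listed in Section 4.1.

### 2.1 Algorithm

The reduction takes a weight function $R$, which is zero in this section.

> **Algorithm 1 (Carving a Margin).**
>
> *Input:* $M=20(n+k)$ CLWE pairs, a width $b$, a dimension $d\ge k$, and a function $R:\mathbb R^k\to[-\frac1{10},\frac1{10}]$.
>
> Apply the first three steps independently to each pair $(y,\omega)$.
>
> - *(Dilate)* Draw $T$ as in (1). Put $\lambda=kT$ and $x=\lambda y$. Keep $x$ with probability $e^{-1}\lambda^k\exp\big(-(1-\lambda^{-2})\|x\|^2/2\big)$.
> - *(Carve)* Discard $x$ if $\mathrm{dist}(\omega,\mathbb Z)\le b/T$.
> - *(Re-weight)* Keep $x$ with probability $(1+R(x))/2$.
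> - *(Embed)* Take the first $n$ survivors, failing if there are fewer. Append $d-k$ independent standard Gaussian coordinates to each. Multiply all of them by one Haar orthogonal matrix $Q$.
>
> *Return* the resulting $n$ points.

Since $1\le\lambda\le1+1/k$, the probability in the first step is at most one. The reduction knows the subspace $W=Q(\mathbb R^k\times\{0\})$. In the planted case, $W$ contains the vector $u=Q(w,0)$, which the reduction does not know.

### 2.2 Analysis

**Lemma 3 (Law of the Survivors).** Let $k\ge2$ and $bk\le1/20$. Up to TV distance $O(1/k+M\beta)$, and for every fixed $w$, the first $n$ survivors are independent with density proportional to
$$\begin{cases}\phi_k(x)(1+R(x))&\text{in the null case,}\\ \phi_k(x)(1+R(x))\,\mathbf 1\{|z|>b\}\,(1-h(z)),\quad z=\langle w,x\rangle,&\text{in the planted case.}\end{cases}$$

We prove Lemmas 1 and 3 in Section 4.2.

*Proof of Theorem 2.* Let $d=k^B$ for an integer $B\ge\max(6/\eta,\,3/c,\,4)$. Run Algorithm 1 with $K=10$, $b=2\epsilon$ and $R=0$. Since $M=\mathrm{poly}(k)$, we may take an inverse polynomial $\beta\le1/(kM)$. At a cost of $O(1/k)$ in TV distance, we assume the survivors have the laws in Lemma 3.

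In the null case, the output is standard Gaussian and independent of $Q$. In the planted case it is standard Gaussian in $u^\perp$, and along $u$ it has density proportional to $(1-h)\tilde\phi$. This density has $\chi^2$-divergence $O(\epsilon^2k^4)$ from $\tilde\phi$, and $n\epsilon^2k^4\le k^{-2}$. By (F2), the planted output, jointly with $u$, is within TV distance $O(1/k)$ of the Gaussian rotated instance. An algorithm for task (i) therefore solves CLWE.

Given an algorithm for task (ii), run it on the output and answer "planted" if $\|\Pi_W\hat u\|\ge1/k$, where $\Pi_W$ is the projection onto $W$. In the planted case this happens with constant probability, because $u\in W$. In the null case $Q^\top\hat u$ is uniform on the sphere, and one of its first $k$ coordinates would have to be at least $k^{-3/2}$ in absolute value. By (F1), this has probability at most
$$p_0=2k\exp\big(-d/(2k^3)\big)=o(1).\tag{2}$$
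So we again solve CLWE. ∎

## 3 General Case: Product Distribution with $\epsilon$-Margin

With $n$ close to $d/\epsilon^2$, the residue $h$ is statistically visible, and we must match the law along $u$ exactly.

### 3.1 Algorithm

We run Algorithm 1 with a radial weight, which can be evaluated without knowing $w$. Let $J=K/2-1$. For coefficients $a_0,\dots,a_J$, put
$$R(x)=\sum_{i=0}^Ja_i\Big(1+\frac{2i}k\Big)^{(k-1)/2}e^{-i\|x\|^2/k},\qquad \bar R(z)=\sum_{i=0}^Ja_ie^{-iz^2/k}.$$
If $w$ is any unit vector and $x'$ is standard Gaussian in $w^\perp\subset\mathbb R^k$, then
$$\mathbb E\,R(zw+x')=\bar R(z).\tag{3}$$
The hard density is
$$q(z)=\phi(z)\,(1-h(z))\,(1+\bar R(z)).\tag{4}$$

**Lemma 4 (The Hard Density).** Let $k$ be sufficiently large in terms of $K$. Let $b=2\epsilon$, and suppose $\alpha:=\epsilon k^{2K+3}\le1/10$. There are coefficients $a_i$ such that $\|R\|_\infty\le\alpha$ and $q$ is $(K,\alpha)$-nearly Gaussian. This $q$ satisfies Definition 1 with the band $[-b,b]$.

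The coefficients solve a linear system of constant size whose entries are one-dimensional integrals. They can be computed to any inverse polynomial accuracy in polynomial time. An error of $\zeta$ in $R$ changes the output by $O(M\zeta)$ in TV distance, so we treat them as exact.

### 3.2 Analysis

The re-weighting also disturbs the $k-1$ directions of $W$ that are orthogonal to $u$. The rotation hides this disturbance too.

**Lemma 5 (A Rotation Hides a Subspace).** Let $r\le m$. Let $f_1,\dots,f_n$ be even probability densities with respect to $N(0,I_r)$, with $\|f_j-1\|_\infty\le3\alpha$. Let $x^{(j)}\in\mathbb R^m$ be independent with densities $\phi_m(x)f_j(x_1,\dots,x_r)$, and let $U$ be an independent Haar orthogonal matrix. If $\kappa:=n\alpha^2r^2/m\le1/36$, then $(Ux^{(j)})_{j\le n}$ is within TV distance $O(\sqrt\kappa)$ of $n$ independent $N(0,I_m)$ vectors.

Lemmas 2, 4 and 5 are proved in Sections 4.3 and 4.4. They give the following unconditional statement.

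**Theorem 4 (Reduction).** Fix $c\in(0,1]$ and an even $K\ge2+12/c$, and let $A=4K+10$. Suppose $k$ is sufficiently large and
$$k^A\le d^c,\qquad\epsilon\le d^{-c},\qquad n\le\frac d{\epsilon^2k^A},\qquad\beta\le\frac1{kM}.$$
Run Algorithm 1 with $b$ and $R$ from Lemma 4, and let $q$ be given by (4).

(a) In the planted case, the joint law of $u$ and the output is within TV distance $O(1/k)$ of the joint law of $Ve_1$ and $n$ samples from $P_V$, with $V$ Haar distributed.

(b) In the null case, the output is within TV distance $O(1/k)$ of $n$ independent $N(0,I_d)$ vectors.

*Proof.* The hypotheses give $\alpha\le d^{-c/2}\le1/10$, $bk\le1/20$, and
$$\alpha^{K/2-1}\le d^{-3},\qquad n\alpha^2\le d/k^4.\tag{5}$$
At a cost of $O(1/k)$, we assume the survivors have the laws in Lemma 3.

For (a), we compare both laws with an ideal experiment. In it, $u$ is uniform on the sphere and the samples are $z_ju+g_j$, where $z_j\sim\tilde q$ and $g_j$ is an independent standard Gaussian in $u^\perp$.

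First consider the reduction. Write a survivor as $x=zw+x'$ with $x'\perp w$. By (3) and (4), the law of $z$ is exactly $\tilde q$. Given $z$, the density of $x'$ with respect to the standard Gaussian on $w^\perp$ is
$$f_z(x')=\frac{1+R(zw+x')}{1+\bar R(z)}.$$
This function is even, and $\|f_z-1\|_\infty\le2\alpha/(1-\alpha)\le3\alpha$. The vector $u$ is uniform and independent of $z_1,\dots,z_n$. Condition on $w$, $u$ and $z_1,\dots,z_n$. Then $Q$ restricts to a uniformly random isometry from $(w,0)^\perp$ onto $u^\perp$. Apply Lemma 5 with $m=d-1$ and $r=k-1$. By (5), $\kappa\le2/k^2$, so the reduction is within $O(1/k)$ of the ideal experiment.

Next consider $P_V$. Condition on $u=Ve_1$ and on the coordinates of the samples along $u$, which are independent with law $\tilde q$. Then $V$ restricts to a uniformly random isometry from $e_1^\perp$ onto $u^\perp$, and it acts on $n$ samples from $q^{\otimes(d-1)}$. By (5), Lemma 2 applies with $m=d-1$. So this law is within $O(d^{-1/2})=O(1/k)$ of the ideal experiment. The triangle inequality proves (a).

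For (b), apply Lemma 5 with $m=d$, $r=k$ and $f_j=(1+R)/(1+\int R\phi_k)$. ∎

*Proof of Theorem 1.* Apply Theorem 4 with $\min(c,1)$ in place of $c$. Take $k=\lfloor d^{1/B}\rfloor$ for an integer $B\ge A/\min(c,1,\eta)$. This defines $q$ for all large $d$. To solve CLWE in dimension $k$, we use $d=k^B$. The reduction then runs in time $\mathrm{poly}(k)$, and an inverse polynomial $\beta$ meets its hypothesis. By Theorem 4, an algorithm for task (i) contradicts Assumption 1.

Given an algorithm for task (ii), we again answer "planted" if $\|\Pi_W\hat u\|\ge1/k$. By Theorem 4(a), this happens with constant probability in the planted case.

In the null case the output now depends on $Q$. Assume the law in Lemma 3, at a cost of $O(1/k)$. Compare the joint law of $Q$ and the output with the law in which the output is standard Gaussian and independent of $Q$. By (F2) and (5), the KL divergence is at most $9n\alpha^2\le9d/k^4$. Under the second law, the test accepts with probability at most $p_0$, as in (2). By (F2), under the first law it accepts with probability at most
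$$\frac{9d/k^4+\log2}{\log(1/p_0)}=O(1/k).$$
This contradicts Assumption 1. ∎

*Remark.* Suppose that for some constant $\gamma>0$, $\mathrm{CLWE}(k,2^{-k^\gamma})$ requires time $2^{k^\gamma}$. Then we may take $k\approx(\log d)^{2/\gamma}$ in Theorem 4, and the bound in Theorem 1 improves to $d/(\epsilon^2\,\mathrm{polylog}\,d)$.

## 4 Proofs

### 4.1 Preliminaries

**(F1) The sphere.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $\|v\|\le1$. Then $\mathbb P(|\langle\theta,v\rangle|\ge s)\le2e^{-ms^2/2}$ [Bal97]. The even moments of $\theta_1$ are at most those of $N(0,1/m)$. Hence $\mathbb Ee^{t\theta_1^2}\le(1-2t/m)^{-1/2}$ for $0\le t<m/2$.

**(F2) Divergences.** We have $2\,\mathrm{TV}\le\sqrt{\chi^2}$ and $\mathrm{KL}\le\chi^2$. Over products, $1+\chi^2$ is multiplicative and KL is additive. For every event $E$, the data processing inequality gives $\mu(E)\log(1/\mu'(E))\le\mathrm{KL}(\mu\|\mu')+\log2$.

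**(F3) Concentration [Led01].** Suppose $x$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I/2$, and $D$ is $\alpha$-Lipschitz with $\mathbb ED(x)=0$. Then $\mathbb Ee^{tD(x)}\le e^{\alpha^2t^2}$ for all real $t$.

**(F4) Logconcave densities [LV07].** Orthogonal projections of isotropic logconcave distributions are isotropic and logconcave. In dimensions one and two, their densities are bounded by an absolute constant. In dimension one, they are at least $c_1$ on $[-c_1,c_1]$ for an absolute constant $c_1>0$. Every real logconcave random variable satisfies $\mathbb EX^8\le C(\mathbb EX^2)^4$.

**(F5) Second moment estimation [Rud99, Ver12].** Let $\hat\Sigma$ be the empirical version of $\Sigma=\mathbb Exx^\top$ from $n$ independent samples in $\mathbb R^d$. Put $\zeta^2=n^{-1}\log(2d)\,\mathbb E\max_j\|x^{(j)}\|^2$. Then $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}\le C(\|\Sigma\|_{\rm op}^{1/2}\zeta+\zeta^2)$.

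**(F6) Davis–Kahan [DK70].** Suppose the top two eigenvalues of a symmetric matrix differ by $\Delta>0$. A symmetric perturbation $E$ moves the top eigenvector by an angle whose sine is at most $2\|E\|_{\rm op}/\Delta$.

**(F7) Nets [BEHW89].** Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Hence, for $p\le1/2$ and any distribution, $C(d/p)\log(1/p)$ samples hit every slab of mass at least $p$, with probability at least $0.9$.

### 4.2 Carving the Band

*Proof of Lemma 1.* The density $\rho$ of $T$ is $C^K$ on $\mathbb R$ and is supported in $[1/k,2/k]$. It satisfies $\|\rho^{(r)}\|_\infty\le Ck^{2r+2}$ for $r\le K$. Since $T>2b$, the intervals $[jT-b,jT+b]$ with $j\in\mathbb Z$ are disjoint. So the probability in the lemma equals $1-\mathbf 1\{|z|\le b\}-h(z)$, where
$$h(z)=\sum_{j\ne0}\mathbb P(|z-jT|\le b)=\int_{z-b}^{z+b}H(t)\,dt,\qquad H(t)=\sum_{j\ge1}\frac1j\,\rho\Big(\frac{|t|}j\Big).$$
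The sum defining $H$ is locally finite and vanishes on $(-1/k,1/k)$. Thus $H$ is even and $C^K$, and $h=0$ on $[-b,b]$. This gives the stated identity.

At a given $t$, only the integers $j\in[k|t|/2,\,k|t|]$ contribute to $H^{(r)}(t)$, and their reciprocals sum to at most $2$. Therefore $\|H^{(r)}\|_\infty\le2\|\rho^{(r)}\|_\infty$, and $\|h^{(r)}\|_\infty\le2b\|H^{(r)}\|_\infty\le Cbk^{2r+2}$. ∎

*Proof of Lemma 3.* A unimodal density $f$ satisfies $\sum_{j\in\mathbb Z}f(t+j)\le1+\|f\|_\infty$. So a Gaussian of variance at least one, reduced modulo 1, has density at most $2$.

In the planted case, couple the run with one in which every $\xi$ is zero. The two runs treat a pair differently only if $k\langle w,y\rangle \bmod 1$ lies within $|\xi|$ of $b/T$ or $-b/T$. This has probability at most $8\,\mathbb E|\xi|\le8\beta$. At a total cost of $8M\beta$, we may therefore assume $\xi=0$.

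Given $T$, the point $x$ has density $\lambda^{-k}\phi_k(x/\lambda)$. Multiplying by the probability of passing Dilate gives $e^{-1}\phi_k(x)$. So a pair passes with probability $1/e$. Conditioned on passing, $x\sim N(0,I_k)$ is independent of $T$, and $T$ still has the law (1).

In the null case, the outcome of Carve is independent of $x$. In the planted case $\omega=z/T\bmod 1$, so $x$ passes Carve exactly when $\mathrm{dist}(z,T\mathbb Z)>b$. Lemma 1 gives the probability of this event. Re-weight then multiplies the density by $(1+R(x))/2$. This proves both formulas.

Carve discards with probability at most $4b/T\le1/5$. So each pair survives with probability at least $e^{-1}\cdot\frac45\cdot\frac9{20}>\frac18$. By Chebyshev's inequality, fewer than $n$ pairs survive with probability $O(1/k)$. Conditioned on the set of surviving indices, the survivors are independent with the stated density. ∎

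### 4.3 The Hard Density

*Proof of Lemma 4.* The function $q$ is even. It has total mass one and the Gaussian moments of order less than $K$ exactly when
$$\sum_{i=0}^Ja_i\int z^{2j}e^{-iz^2/k}(1-h)\phi\,dz=\int z^{2j}h\phi\,dz,\qquad0\le j\le J.\tag{6}$$
With $h$ replaced by zero, the matrix of this system is
$$\Gamma_{ji}=(2j-1)!!\;s_i^{\,j+1/2},\qquad s_i=(1+2i/k)^{-1}.$$
For $k\ge K$, the nodes $s_i$ lie in $[1/2,1]$ and are at least $1/(2k)$ apart. Thus $\Gamma$ is a Vandermonde matrix with rows and columns scaled by factors of constant order. Lagrange interpolation gives $\|\Gamma^{-1}\|_{\rm op}\le Ck^J$.

By Lemma 1, the matrix of (6) differs from $\Gamma$ by $O(bk^2)$, and the right side is $O(bk^2)$. Since $bk^{J+2}\le2\alpha/k$, for large $k$ the system has a unique solution, and $|a_i|\le Cbk^{J+2}\le C\alpha/k$.

We have $(1+2i/k)^{(k-1)/2}\le e^J$, so $\|R\|_\infty\le C\alpha/k$. The functions $h$ and $\bar R$, and their first $K$ derivatives, are also bounded by $C\alpha/k$. By the chain rule, the same holds for
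$$\ell=\log(1-h)+\log(1+\bar R).$$
For large $k$ all these bounds are at most $\alpha$, so $q$ is $(K,\alpha)$-nearly Gaussian.

In particular, $q$ is symmetric and isotropic. It is logconcave because $(\log q)''\le-1+\alpha$. On $[-b,b]$ we have $1/4\le q\le1/2$. So the band has mass between $\epsilon$ and $2\epsilon$, and each side has mass at least $1/2-\epsilon$. ∎

### 4.4 Hiding by a Random Rotation

We begin with the simpler of the two lemmas.

*Proof of Lemma 5.* Let $B$ consist of the first $r$ rows of $U^\top$, and let $B'$ be an independent copy. The likelihood ratio of the sample with respect to the Gaussian is $\mathbb E_B\prod_jf_j(By^{(j)})$. Hence
$$1+\chi^2=\mathbb E_{B,B'}\prod_{j=1}^n\mathbb E_{y\sim N(0,I_m)}\big[f_j(By)f_j(B'y)\big].$$
The vectors $By$ and $B'y$ are standard Gaussians with cross-covariance $BB'^\top$. In the singular bases of this matrix, their coordinates form independent pairs whose correlations are the singular values. Expand $f_j$ in Hermite polynomials in each of the two bases. The constant term is $1$, and the linear terms vanish because $f_j$ is even. By Cauchy–Schwarz,
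$$0\le\mathbb E_y\big[f_j(By)f_j(B'y)\big]\le1+9\alpha^2\|BB'^\top\|_{\rm op}^2\le\exp\big(9\alpha^2\|BB'^\top\|_F^2\big).$$
Each of the $r^2$ entries of $BB'^\top$ is distributed as $\theta_1$ in (F1). By convexity of the exponential,
$$1+\chi^2\le\mathbb E\exp(9n\alpha^2r^2\theta_1^2)\le(1-18\kappa)^{-1/2}=1+O(\kappa).$$
Now apply (F2). ∎

This argument gives nothing when $r=m$, since then $\|BB'^\top\|_{\rm op}=1$. For Lemma 2 we use a different fact: the individual entries of a typical orthogonal matrix are small.

**Lemma 6 (Correlation of Rotated Products).** Let $q=\phi e^\ell$ be $(K,\alpha)$-nearly Gaussian with $\alpha\le1/10$, and let $F(x)=\exp\sum_{i=1}^m\ell(x_i)$. Let $U$ be an orthogonal matrix, and put $\mu_j=\max_i|U_{ij}|$. Then
$$\mathbb E_{x\sim N(0,I_m)}\big[F(x)F(Ux)\big]\le\exp\Big(C\alpha^2\sum_{j=1}^m\big(\mu_j^{K-2}+\alpha^{K/2-1}\big)\Big).$$

*Proof.* Let $L(x)=\sum_i\ell((Ux)_i)$. This function is even, and $\|\nabla^2L\|_{\rm op}\le\alpha$. For $2\le r\le K$,
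$$|\partial_j^rL|\le\alpha\sum_i|U_{ij}|^r\le\alpha\mu_j^{r-2}.\tag{7}$$
Let $Z_j=\mathbb Ee^{L(x)}$, where the coordinates of $x$ are independent, the first $j$ have law $q$, and the rest have law $\phi$. Then $Z_0=1$, and $Z_m$ is the expectation in the lemma. Fix $j$ and put $\nu=\max(\mu_j,\sqrt\alpha)\le1$. It suffices to prove
$$Z_j\le(1+C\alpha^2\nu^{K-2})\,Z_{j-1}.\tag{8}$$

**Reduction to one dimension.** Let $x^\circ$ be the random vector defining $Z_j$, with its $j$-th coordinate set to zero. Put $Z^\circ=\mathbb Ee^{L(x^\circ)}$. Let $\mathbb E^\circ$ denote expectation under the law of $x^\circ$ re-weighted by $e^{L(x^\circ)}/Z^\circ$. Define
$$g(t)=\mathbb E^\circ\exp\big(L(x^\circ+te_j)-L(x^\circ)\big).$$
Then $Z_{j-1}=Z^\circ\int g\phi$ and $Z_j=Z^\circ\int gq$.

The re-weighted law on $\mathbb R^{m-1}$ is even, and its negative log-density has Hessian at least $(1-2\alpha)I$. The function $D=\partial_jL(x^\circ)$ is odd and $\alpha$-Lipschitz in $x^\circ$. So $\mathbb E^\circ D=0$, and (F3) gives
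$$\mathbb E^\circ e^{tD}\le e^{\alpha^2t^2}.\tag{9}$$
In particular, $\mathbb E^\circ|D/\alpha|^{2K}\le C$. Taylor's theorem gives
$$|L(x^\circ+te_j)-L(x^\circ)-tD|\le\alpha t^2/2.\tag{10}$$
By Jensen's inequality, $g(t)\ge e^{-\alpha t^2/2}$. Hence $Z^\circ\le2Z_{j-1}$.

**The $K$-th derivative.** Put $Y=1+|t|+|D|/\alpha$. Then $|\partial_jL(x^\circ+te_j)|\le\alpha Y$. Together with (7), this shows that
$$|\partial_j^rL(x^\circ+te_j)|\le\alpha\nu^{r-2}Y^r\qquad\text{for }1\le r\le K.$$
By Faà di Bruno's formula, $e^{-L}\partial_j^Ke^L$ is a sum over partitions of $\{1,\dots,K\}$, in which a block of size $r$ contributes a factor $\partial_j^rL$. Since $\alpha\le\nu^2$, a partition with $s\ge1$ blocks contributes at most
$$\alpha^s\nu^{K-2s}Y^K\le\alpha\nu^{K-2}Y^K$$
in absolute value. We may differentiate under $\mathbb E^\circ$, because $L$ and its first $K$ derivatives are bounded. Using (10), then Cauchy–Schwarz and (9), we get
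$$|g^{(K)}(t)|\le C\alpha\nu^{K-2}e^{\alpha t^2/2}\,\mathbb E^\circ\big[e^{tD}Y^K\big]\le C\alpha\nu^{K-2}(1+|t|)^Ke^{t^2/10}.$$
The last step uses $\alpha/2+2\alpha^2\le1/10$.

**Replacement.** The Taylor polynomial of $g$ of degree $K-1$ at zero has the same integral against $q$ as against $\phi$. Also $|q-\phi|\le2\alpha\phi$. Bounding the Taylor remainder gives
$$\Big|\int g\,(q-\phi)\Big|\le C\alpha^2\nu^{K-2}\int(1+|t|)^{2K}e^{t^2/10}\phi(t)\,dt\le C\alpha^2\nu^{K-2}.$$
Since $Z^\circ\le2Z_{j-1}$, this proves (8). ∎

*Proof of Lemma 2.* The likelihood ratio of the sample is $\mathbb E_U\prod_{i\le n}F(U^\top y^{(i)})$. If $U$ and $U'$ are independent Haar matrices, then $U'^\top U$ is Haar. Therefore
$$1+\chi^2=\mathbb E_U\Big(\mathbb E_x\big[F(x)F(Ux)\big]\Big)^n.$$
Let $t=Cn\alpha^2$, with $C$ from Lemma 6, and choose $c_K$ so that $t\le m/16$. Since $K\ge10$ and $\alpha^{K/2-1}\le m^{-3}$, Lemma 6 gives
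$$1+\chi^2\le e^{1/m}\;\mathbb E_U\exp\Big(t\sum_j\mu_j^8\Big).$$
Split the columns into two groups $I_1,I_2$, each of size at most $\lceil m/2\rceil$. By Cauchy–Schwarz, the last expectation is at most the larger of the two quantities $\mathbb E\exp(2t\sum_{j\in I}\mu_j^8)$, for $I\in\{I_1,I_2\}$.

Reveal the columns of one group in order. Given the earlier columns of that group, the next is uniform on the unit sphere of a subspace of dimension at least $m/2$. By (F1) and a union bound over its entries, the conditional probability that $\mu_j>s$ is at most $2me^{-ms^2/4}$. Hence
$$\mathbb E\big[e^{2t\mu_j^8}\mid\text{earlier columns}\big]\le1+\int_0^116ts^7e^{2ts^8}\cdot2me^{-ms^2/4}\,ds\le1+2m^2\int_0^\infty s^7e^{-ms^2/8}\,ds.$$
The right side is $1+O(m^{-2})$. Multiplying over the group gives $\chi^2=O(1/m)$, and (F2) completes the proof. ∎

### 4.5 Upper Bounds

We prove Theorem 3(a) in the isoperimetric model of [CV23]. There the factors $q_1,\dots,q_d$ may differ. Each is symmetric, isotropic and bounded by $\tau$, and satisfies
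$$q_i(x)\ge\psi\min\{q_i((-\infty,x]),\,q_i([x,\infty))\}.$$
The band is deleted from $q_1$, and the product is rotated. We treat $\psi$ and $\tau$ as known constants. Symmetric isotropic logconcave densities qualify with $\tau=1$ and $\psi=1/8$ [CV23].

**Lemma 7 (Linear Gap).** Let $\mu=\mathbb E_{\tilde q_1}x$ and $\Delta=\mathbb E_{\tilde q_1}x^2-1$. Then $\max(|\mu|,\Delta)\ge c_0\epsilon$, where $c_0>0$ depends only on $\psi$ and $\tau$.

*Proof.* By symmetry, assume $|a|\le b$. Put
$$p=q_1([a,b]),\qquad m_1=\int_a^bxq_1,\qquad m_2=\int_a^b(1-x^2)q_1.$$
Then $|\mu|=m_1/(1-p)$ and $\Delta=m_2/(1-p)$. So it suffices to bound $\max(m_1,m_2)$ from below. For $a\ge0$ there are three cases.

- If $a\ge1/2$, then $m_1\ge p/2$.
- If $b\le1$, then $m_1+m_2\ge p$, since $1+x-x^2\ge1$ on $[0,1]$.
- If $a<1/2$ and $b>1$, then $q_1\ge\psi\epsilon$ on $[1/2,1]$, so $m_1\ge\psi\epsilon/4$.

Now let $a<0$, and put $G(t)=\int_0^t(1-x^2)q_1$. As a function of $s=q_1([0,t])\in[0,1/2]$, it has slope $1-t^2$ and is therefore concave. It vanishes at both ends, so it is nonnegative. Its maximum is $G(1)=\frac14\mathbb E_{q_1}|x^2-1|$.

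We have $|x^2-1|\ge\big||x|-1\big|$, and $|x|$ has density at most $2\tau$. So $|x^2-1|\ge1/(8\tau)$ with probability at least $1/2$, and $G(1)\ge1/(64\tau)$. At $t=b$ we have $\min(s,1/2-s)\ge\epsilon/2$, so concavity gives $G(b)\ge\epsilon\,G(1)$. Thus $m_2=G(|a|)+G(b)\ge\epsilon/(64\tau)$. ∎

*Proof of Theorem 3(a).* The data has mean $\mu u$ and second moment matrix $\Sigma=I+\Delta uu^\top$. Isoperimetry gives $q_i(\{|x|>t\})\le e^{-\psi t}$, and we have $\tilde q_1\le q_1/(2\epsilon)$. Hence
$$\|\Sigma\|_{\rm op}=O(\log^2(1/\epsilon)),\qquad\mathbb E\max_j\|x^{(j)}\|^2=O(d\log^2(nd/\epsilon)).$$
The sample mean $\hat\mu$ satisfies $\mathbb E\|\hat\mu-\mu u\|^2\le\mathrm{Tr}(\Sigma)/n$. By (F5) and Markov's inequality, $\tilde O(d/(\epsilon\delta)^2)$ samples make both $\|\hat\mu-\mu u\|$ and $\|\hat\Sigma-\Sigma\|_{\rm op}$ at most $c_0\epsilon\delta/4$, with probability at least $0.9$.

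If $\|\hat\mu\|\ge c_0\epsilon/2$, output the direction of $\hat\mu$, which has $\sin\theta\le\delta$. Otherwise $|\mu|<c_0\epsilon$, so $\Delta\ge c_0\epsilon$ by Lemma 7. In this case output the top eigenvector of $\hat\Sigma$, and apply (F6). ∎

*Proof of Theorem 3(b).* We may assume $\epsilon<0.1$. Let $\hat q$ be $\tilde q$ scaled to unit variance. We use the moment ratio gap of [CV23] (their lemma "Gap for Log-concave Distribution"). It states that for a centered band of mass at least $\epsilon$,
$$\Delta_4:=\mathbb E_qx^4-\mathbb E_{\hat q}x^4\ge\epsilon/200.$$
In isotropic position, independence of the factors gives
$$\Phi:=\mathbb E\,\|x\|^2xx^\top=(d-1+\mathbb E_qx^4)\,I-\Delta_4\,uu^\top.$$
The algorithm makes the sample isotropic and returns the hyperplane normal to the bottom eigenvector of the empirical matrix $\hat\Phi$. This procedure is affine equivariant, so we may assume the population is already isotropic.

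Under $\hat q$, the variable $|x|$ is logconcave. By (F4), all factors therefore have bounded eighth moments. By Chebyshev's inequality, with probability at least $0.9$ all empirical moments of degree at most four have error $O(d^2/\sqrt n)$. The matrix $\hat\Phi$ and the whitening map are functions of these moments. Both are $\mathrm{poly}(d)$-Lipschitz within distance $1/\mathrm{poly}(d)$ of the true moments, where the covariance is $I$. So both have error $\mathrm{poly}(d)/\sqrt n$, and (F6) applied to $-\Phi$ finishes the proof. ∎

*Proof of Theorem 3(c).* Let $b=2\epsilon$. We may assume $b\le c_1$, since otherwise the claim is trivial. Let $P_0$ be the rotated product before the band is deleted, which is isotropic and logconcave. For a unit vector $v$ at angle $\theta$ to $u$, let $S_v=\{x:|\langle v,x\rangle|\le b\}$.

By (F4), $P_0(S_v)\ge2c_1b$. The projection of $S_v\cap S_u$ onto the span of $u$ and $v$ has area $4b^2/\sin\theta$. Using (F4) again,
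$$P_V(S_v)\ge P_0(S_v\setminus S_u)\ge2c_1b-Cb^2/\sin\theta.$$
This is at least $c_1b$ when $\sin\theta\ge Cb/c_1$. By (F7), with probability at least $0.9$ every such slab contains a sample. The slab $S_u$ contains no sample, so by maximality neither does $S_{\hat u}$. Hence $\sin\theta(\hat u,u)<Cb/c_1$. ∎

## 5 Discussion and Future Directions

Under Assumption 1, an efficient algorithm pays a factor of nearly $1/\epsilon$ in samples over exhaustive search. On rotated instances, first and second moments are essentially the best efficient method in the worst case. This is consistent with the experiments of [CV23], where the angular error at a fixed sample size grows linearly in $1/\epsilon$. An error proportional to $1/(\epsilon\sqrt n)$ corresponds to a sample size quadratic in $1/\epsilon$.

Three questions remain open.

- **Dimension dependence for affine instances.** Theorem 1 does not exclude a sample complexity linear in $d$. In isotropic position, a Gaussian with a centered band deleted has the first three moments of a Gaussian. Bounds for restricted algorithms [DKS17, DH22] then suggest that $d^2/\epsilon^2$ samples are needed. Can this be derived from a standard assumption?
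- **Off-center bands.** For affine instances, we showed that the exponent $2$ of $1/\epsilon$ is attained when the band is centered. Is it attained for every band?
- **Exactly Gaussian factors.** Theorem 2 is a factor of about $d$ below the upper bound. Our way of gaining that factor uses the freedom to choose $q$, so closing this gap for $q=\phi$ requires a different treatment of the residue $h$.
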